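# Minimax diffusion function estimation for integrated diffusion processes with rounded observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated diffusion is sampled $n$ times on a fixed interval. Each observation is rounded to a multiple of $\alpha$, where $\alpha$ lies between two negative powers of $n$. We assume Lipschitz coefficients and a diffusion function $\sigma^2$ that is positive and has known smoothness $\beta\ge1$ at a point $x_0$ with positive occupation density. We determine the minimax rate for estimating $\sigma^2(x_0)$ up to logarithmic factors. The rate is governed by a problem of Diophantine approximation. The rate for exact data survives if $\alpha\le n^{-3/2}$, and every estimator loses it if $\alpha$ is larger by a power of $n$. For $\alpha=1/n$ and $\beta=1$, the rate is $n^{-1/4}$ at rational points and $n^{-4/15}$ at almost every point, and coarser rounding can give a polynomially faster rate. The upper bound is attained by a bias-corrected local M-estimator.

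*Keywords:* Integrated diffusion process, rounding error, minimax lower bound, local M-estimator, Diophantine approximation.

*2020 MSC:* 62M05, 62G20, 62G35, 11J70.

## 1. Introduction

Let the position $Y$ and the velocity $X$ of a particle satisfy

$$
\begin{cases} dY_t=X_t\,dt,\qquad Y_0=0,\\ dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\end{cases}\tag{1.1}
$$

where $B$ is a standard Brownian motion and the functions $\mu,\sigma$ are unknown. Only the position is recorded, at the times $t_i=i\Delta$.

Inference from exact positions is well developed. Parametric results are given in [6, 8, 9], and nonparametric results in [4, 15, 20]. Wang and Tang [23] proposed local M-estimators in order to make the nonparametric procedures robust. For $\sigma^2(x_0)$ they state a stochastic error of order $(nh)^{-1/2}$ and a bias of order $h^2$, which amounts to the rate $n^{-2/5}$. Their theory concerns exact data.

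Rounding is, alongside gross errors, one of the basic departures from a model that a robust method should withstand [14]. It is present whenever a position is read from a digital scale. We ask how far a result such as that of [23] can be extended to the observations

$$
Z_i=\alpha\lfloor Y_{t_i}/\alpha\rfloor,\qquad i=0,\dots,n,\qquad \Delta=1/n. \tag{1.2}
$$

On these data the responses used in [23] are integer multiples of $3\alpha^2/(2\Delta^3)$. If $\alpha\gg n^{-3/2}$, each response is therefore either zero or very large.

We prove a lower bound for all estimators and construct an estimator that matches it up to logarithmic factors. The coefficients are Lipschitz, $\sigma^2$ is positive and has known smoothness $\beta\ge1$ at $x_0$, and $\alpha$ lies between two negative powers of $n$. The error is measured on the event that $X$ spends enough time near $x_0$. The table lists some cases of the resulting rate.

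| Setting | Minimax rate, up to logarithms |
|---|---|
| $\alpha\le n^{-3/2}$ | $n^{-\beta/(2\beta+1)}$ |
| $\beta\ge3/2$, $x_0\neq0$ | $\max\{1/n,\ \alpha,\ (\alpha/n)^{2/5}\}^{\beta/(2\beta+1)}$ |
| $\beta=1$, $\alpha=1/n$, $x_0$ rational | $n^{-1/4}$ |
| $\beta=1$, $\alpha=1/n$, almost every $x_0$ | $n^{-4/15}$ |
| $\beta=1$, $\alpha=\sqrt2/n$, $x_0=1$ | $n^{-4/15}$ |

Rounding of a directly observed diffusion was studied in [5, 18, 22]. In that model Rosenbaum [22] estimates integrated volatility at the rate $\alpha\vee n^{-1/2}$, and no arithmetic enters. Lower bounds under additive Gaussian noise, including for an integrated model, are given in [19]. Bibinger, Jirak and Reiß [1] found the optimal rate for a semimartingale observed through Poisson points above its graph. In our problem a lattice takes the place of those points.

The closest precedent for the arithmetic effect is Hall and Raimondo [13]. They showed that the accuracy of local linear approximations to a smooth curve on a grid depends on number-theoretic properties of its slope. Diophantine rates also occur in boxcar deconvolution [16]. To our knowledge, minimax rates for (1.1)–(1.2) have not been determined before. Recovering the curve is not enough here, because the recovery error depends on the very fluctuations whose variance we want, and so creates a bias.

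Section 2 defines the estimator and states the two theorems. Section 3 evaluates the rate in examples. Section 4 contains the lemmas and proofs, which use no result of [23].

## 2. Local M-estimator and Asymptotic Results

Fix $x_0\in\mathbb R$, $\beta\ge1$, $L\ge2$ and $A\ge1$. Write $\lambda=\log n$ and $\mathcal I=[1/(4L^2),4L^2]$.

### 2.1. The effective sampling frequency

The data tell us on which side of the graph of $Y$ each point of the lattice $\Lambda=\Delta\mathbb Z\times\alpha\mathbb Z$ lies. For $(p,q)\in\mathbb Z^2\setminus\{0\}$, this lattice is covered by the parallel lines $qy/\alpha-pt/\Delta\in\mathbb Z$. In time $s$ the graph departs from its tangent by about $s^{3/2}$. At velocity $x$ it thus reaches a new line at a frequency of about $\omega_{p,q}(x)$, where

$$
\omega_{p,q}(x)=\max\Big\{\Big|\frac{qx}{\alpha}-\frac p\Delta\Big|,\ \Big|\frac q\alpha\Big|^{2/3}\Big\},\qquad \omega(x)=\min_{(p,q)\ne0}\omega_{p,q}(x).
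$$

The function $\omega$ is positive and continuous. Define $h_n>0$ and $r_n$ by

$$
\Omega(b)=\max_{|x-x_0|\le b}\omega(x),\qquad h_n^{2\beta+1}\,\Omega(h_n)=1,\qquad r_n=h_n^\beta . \tag{2.1}
$$

We abbreviate $h=h_n$, $\Omega=\Omega(h_n)$ and $W=[x_0-h,x_0+h]$.

### 2.2. The local M-estimator

Set

$$
\ell=\lambda^6/\Omega,\quad \epsilon=\lambda^{-8},\quad S=\ell/\epsilon,\quad M=\lceil\lambda\rceil,\quad H=(M+2)S,\quad \eta=\lambda\ell^{3/2},\quad\zeta=\lambda\sqrt H .
$$

**Selection of blocks.** Let $G=\{x\in W:\omega(x)\ge\Omega/10\}$. A line $f$ *fits* on an interval if

$$Z_i-\eta\le f(t_i)\le Z_i+\alpha+\eta$$

for all $t_i$ in that interval. Block $j$ is $[jH,(j+1)H]$, for $1\le j\le 1/H-1$. It is *selected* if some line whose slope is within $\zeta$ of $G$ fits on $[jH-\ell,jH]$. In that case we choose one such slope $\hat x_j$, using only the data in this interval.

**Reconstruction of states.** We use the local linear frontier fit (see [12])

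$$
\hat Y_u=\min\{a:\ \text{for some } b,\ \ a+b(t_i-u)\ge Z_i\ \text{ whenever } |t_i-u|\le\ell\}.
$$

Rescale block $j$ by putting $y(s)=S^{-3/2}Y_{jH+sS}$ and $\hat y(s)=S^{-3/2}\hat Y_{jH+sS}$. For $1\le k\le M+2$, estimate the state $\xi_k=(y(k),\dot y(k))$ by

$$
\hat\xi_k=\Big(2\hat y(k-\epsilon)-\hat y(k-2\epsilon),\ \frac{\hat y(k-\epsilon)-\hat y(k-2\epsilon)}{\epsilon}\Big).
$$

Let $R=\min\{(\dot y(M+2)-\dot y(M+1))^2,\lambda^2\}$, and let $\hat R$ be the same expression computed from $\hat\xi_{M+1},\hat\xi_{M+2}$.

Let $\check y(s)$ be the projection of $\hat y(s)$ onto $[y(s)-3\lambda\epsilon^{3/2},\,y(s)+3\lambda\epsilon^{3/2}]$. Define $\check\xi_k$ and $\check R$ from $\check y$ in the same way. For a given block, all these quantities are known functionals of the path $y$.

**Bias correction.** For $\theta\in\mathcal I$, let $E_\theta$ refer to the Gaussian model in which $\dot y$ is a Brownian motion with variance $\theta$ per unit time. Define functions on $\mathbb R^2$ by the backward recursion

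$$
\begin{aligned}
g_M(\xi)&=E_\theta[\check R-R\mid \xi_M=\xi],\\
g_{k-1}(\xi)&=E_\theta[g_k(\xi_k)-g_k(\check\xi_k)\mid\xi_{k-1}=\xi],\qquad k=M,\dots,1 .
\end{aligned}\tag{2.2}
$$

They depend on $j$ and $\theta$, but on nothing unknown. The score of block $j$ is

$$
U_j(\theta)=\hat R-\theta-\sum_{k=1}^M g_k(\hat\xi_k).
$$

Each term of the sum corrects the bias left by the later ones, much as in bootstrap iteration [11]. We write $\check U_j(\theta)$ for the same expression with $\check R,\check\xi_k$ in place of $\hat R,\hat\xi_k$.

**Estimating equation.** Let $m$ be the largest integer smaller than $\beta$. Put $\mathbf z(x)=(1,z,\dots,z^m)^T$ with $z=(x-x_0)/h$, and $\mathbf z_j=\mathbf z(\hat x_j)$. Let $\mathcal A$ be the finite set of $a\in(n^{-1}\mathbb Z)^{m+1}$ such that $a^T\mathbf z(x)\in\mathcal I$ whenever $|x-x_0|\le2h$. Choose $\hat a\in\mathcal A$ to minimize the norm of

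$$
\Psi_n(a)=\sum_{j\text{ selected}}U_j(a^T\mathbf z_j)\,\mathbf z_j .
$$

The estimator $\hat\sigma^2(x_0)$ is the first coordinate of $\hat a$.

### 2.3. Assumptions and asymptotic results

**(A1).** The known rounding step satisfies $n^{-A}\le\alpha\le n^{-1/A}$.

**(A2).** The functions $\mu$ and $\sigma$ are $L$-Lipschitz on $\mathbb R$, with $|\mu(x_0)|\le L$ and $1/L\le\sigma(x_0)\le L$. The variable $X_0$ is independent of $B$, and $E(X_0-x_0)^2\le L$.

**(A3).** There is a polynomial $Q$ of degree at most $m$ with $|\sigma^2(x_0+z)-Q(z)|\le L|z|^\beta$ for $|z|\le1$.

Let $\Theta$ be the class of models satisfying (A2) and (A3). Denote the occupation density of $X$ at $x_0$ by

$$
\mathcal L=\lim_{b\downarrow0}\frac1{2b}\int_0^1 1\{|X_t-x_0|\le b\}\,dt .
$$

*Remark 2.1.* On a fixed interval the path may stay away from $x_0$, so a condition on $\mathcal L$ is needed, as in [7]. We use the events $\{\mathcal L\ge1/\log n\}$, which increase to $\{\mathcal L>0\}$. By Girsanov's theorem the drift cannot be estimated consistently on a fixed interval, so it is a nuisance parameter here.

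**Theorem 2.2.** *Under (A1),*

$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\Theta}\ P\Big(|\hat\theta-\sigma^2(x_0)|>\frac{r_n}{(\log n)^3},\ \ \mathcal L\ge\frac1{\log n}\Big)>0,
$$

*where the infimum is over all estimators based on $Z_0,\dots,Z_n$. This remains true if $\Theta$ is restricted to stationary models with infinitely differentiable $\sigma$ and the known drift $\mu(x)=x_0-x$.*

**Theorem 2.3.** *Under (A1), the estimator of Section 2.2 satisfies*

$$
\lim_{n\to\infty}\ \sup_\Theta\ P\Big(|\hat\sigma^2(x_0)-\sigma^2(x_0)|>r_n(\log n)^{12},\ \ \mathcal L\ge\frac1{\log n}\Big)=0 .
$$

*Remark 2.4.* We have not optimized the logarithmic factors, and we do not determine whether any is necessary. The estimator serves to show that Theorem 2.2 is sharp up to such factors. We make no claim about its finite-sample performance or its resistance to gross errors.

## 3. Examples

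Put $\omega_*=(\alpha\Delta)^{-2/5}$ and

$$
\Omega^*(b)=\min\Big\{\omega_*,\ \min_{(p,q)\ne0}\max\Big(\Big|\frac{qx_0}\alpha-\frac p\Delta\Big|+\frac{|q|b}\alpha,\ \Big|\frac q\alpha\Big|^{2/3}\Big)\Big\}. \tag{3.1}
$$

Lemma 4.1 shows that $\Omega(b)\le\Omega^*(b)\le10\,\Omega(b)$. Since $\Omega(\cdot)$ is nondecreasing, $b^{2\beta+1}\Omega^*(b)\asymp1$ implies $h_n\asymp b$. In this section constants may depend on $x_0$.

**Example 3.1 (the rounding threshold).** If $\alpha\le n^{-3/2}$, then $\omega\equiv n$ and $r_n=n^{-\beta/(2\beta+1)}$. For every $\alpha$, the bound $\Omega\le\omega_*$ gives

$$
r_n\ge n^{-\beta/(2\beta+1)}\,(\alpha n^{3/2})^{2\beta/(10\beta+5)} .
$$

In particular, for $\beta=2$ no estimator retains the rate $n^{-2/5}$ once $\alpha$ exceeds $n^{-3/2}$ by a power of $n$.

**Example 3.2 (smooth functions).** If $\beta\ge3/2$ and $x_0\ne0$, then

$$
r_n\asymp\max\{\Delta,\ \alpha,\ (\alpha\Delta)^{2/5}\}^{\beta/(2\beta+1)} .
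$$

To see this, let $w=\min\{1/\Delta,1/\alpha,\omega_*\}$ and $b=w^{-1/(2\beta+1)}\ge w^{-1/4}$. The minimum in (3.1) over pairs with $pq=0$ has order $\min\{1/\Delta,1/\alpha\}$. If $pq\neq0$, the triangle inequality gives

$$
\Big|\frac{qx_0}\alpha-\frac p\Delta\Big|+\frac{|q|b}\alpha\ \ge\ cb\max\Big\{\frac1\alpha,\frac1\Delta\Big\}\ \ge\ cb\,\omega_*^{5/4}\ \ge\ cw .
$$

Hence $\Omega^*(b)\asymp w$, as required.

**Example 3.3 (zero velocity).** If $x_0=0$, only the pairs $(1,0)$ and $(0,1)$ matter. Thus $\Omega^*(b)=\min\{\omega_*,1/\Delta,\max(b/\alpha,\alpha^{-2/3})\}$, and for all $\beta\ge1$,

$$
r_n\asymp\max\{\Delta,(\alpha\Delta)^{2/5}\}^{\beta/(2\beta+1)}+\alpha^{\beta/(2\beta+2)} .
$$

**Example 3.4 (arithmetic of $x_0$).** Let $\alpha=1/n$ and $1\le\beta<3/2$, and write $\|\cdot\|$ for the distance to $\mathbb Z$. For irrational $x_0$, the irrationality exponent $\nu\in[2,\infty]$ is the supremum of those $t$ for which $\|qx_0\|\le q^{1-t}$ holds for infinitely many $q\ge1$. We claim that

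$$
r_n\asymp n^{-\beta/(2\beta+2)}\qquad\text{for rational }x_0,
$$

$$
\liminf_{n\to\infty}\frac{\log(1/r_n)}{\log n}=\min\Big\{\frac{4\beta}{10\beta+5},\ \frac{\beta}{2\beta+2-1/\nu}\Big\}\qquad\text{for irrational }x_0. \tag{3.2}
$$

Let $d(b)=\min_{q\ge1}(\|qx_0\|+qb)$. For $b\ge n^{-1/3}$ we have $qnb\ge(qn)^{2/3}$, so $\Omega^*(b)=\min\{n^{4/5},n\,d(b)\}$. Consequently

$$h_n\asymp\max\{n^{-4/(10\beta+5)},b_n\},\qquad\text{where } n\,b_n^{2\beta+1}d(b_n)=1.$$

For rational $x_0$ we have $d(b)\asymp b$, which proves the first claim.

Now let $x_0$ be irrational. If $t>\nu$, then $\|qx_0\|\ge cq^{1-t}$ for all $q$. This gives $d(b)\ge cb^{1-1/t}$ and $b_n\le Cn^{-1/(2\beta+2-1/t)}$. If $1<t<\nu$, then $d(b)\le2b^{1-1/t}$ at $b=q^{-t}$ for infinitely many $q$. For these $b$ and $n=\lfloor b^{-(2\beta+2-1/t)}/2\rfloor$ we have $b_n\ge b$. This proves (3.2).

For $\beta=1$ the exponent (3.2) is $\min\{4/15,\,1/(4-1/\nu)\}$, and the argument gives $r_n\asymp n^{-4/15}$ whenever $\nu<4$. Almost every real number and every irrational algebraic number has $\nu=2$. Each value of $\nu\in[2,\infty]$ occurs on a dense set [2]. Hence every exponent in $[1/4,4/15]$ occurs in every interval of velocities.

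**Example 3.5 (coarser rounding can be better).** Let $\beta=1$ and $x_0=1$. The step $\alpha=1/n$ gives $r_n\asymp n^{-1/4}$. For the larger step $\alpha=\sqrt2/n$, use $\|q/\sqrt2\|\ge c/q$. Every pair in (3.1) then contributes at least $cn\sqrt b$, which exceeds $\omega_*$ at $b=n^{-4/15}$ for large $n$. Therefore $r_n\asymp n^{-4/15}$.

## 4. Lemmas and Proofs

We assume (A1) and take $n$ large. Constants $c,C$ depend only on $\beta,L,A$, and probability bounds are uniform over $\Theta$. The filtration $(\mathcal F_t)$ is generated by $X_0$ and $B$. We use standard stochastic calculus [21], including the exponential inequality

$$P(\sup|N|\ge x,\ \langle N\rangle_\infty\le v)\le2e^{-x^2/(2v)}$$

for a continuous local martingale $N$ started at zero.

Part (iv) of the first lemma is an elementary planar case of the non-divergence argument of [17].

**Lemma 4.1.**

*(i) $\min\{n,\alpha^{-2/3}\}\le\omega(x)\le\min\{n,\omega_*\}$.*

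*(ii) If $s\ge1/\omega(x)$, every translate of $\mathcal K=\{(t,y):|t|\le s,\ |y-xt|\le s^{3/2}\}$ meets $\Lambda$.*

*(iii) $\omega(x)\le\omega(x')+|x-x'|\,\omega(x')^{3/2}$.*

*(iv) On $W_b=[x_0-b,x_0+b]$ we have $\omega\le\Omega^*(b)$. On a subset of $W_b$ of measure at least $b$ we have $\omega\ge\Omega^*(b)/10$.*

*Proof.* (i) The cases $q=0$ and $q\neq0$ give the lower bound, and $\omega_{1,0}=n$. The set of real $(p,q)$ with $\omega_{p,q}(x)\le\omega_*$ is a closed symmetric parallelogram of area $4$. By Minkowski's first theorem it contains a nonzero integer point.

(ii) We may take $s=1/\omega(x)$. In the norm with unit ball $\mathcal K$, a nonzero lattice vector $(q\Delta,p\alpha)$ has length

$$
\alpha\Delta s^{-5/2}\max\{|q/\alpha|\,s^{3/2},\ |qx/\alpha-p/\Delta|\,s\}\ge\alpha\Delta s^{-5/2}.
$$

Minkowski's second theorem [3] states that the successive minima satisfy $m_1m_2\,\mathrm{area}(\mathcal K)\le4\alpha\Delta$. The area is $4s^{5/2}$, so $m_2\le1$. Thus $\mathcal K$ contains two independent lattice vectors $v_1,v_2$. It then contains $[-\frac12,\frac12]v_1+[-\frac12,\frac12]v_2$, every translate of which meets $\Lambda$.

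(iii) Use at $x$ the pair that is optimal at $x'$.

(iv) The inner maximum in (3.1) equals $\max_{W_b}\omega_{p,q}$, so the first claim follows from (i).

Let $u=\Omega^*(b)/2$. For each reduced fraction $p/q$ with $1\le q\le\alpha u^{3/2}$, let $I=\{x:|qx/\alpha-p/\Delta|\le u\}$. Let $I'$ be the concentric interval of one fifth the length. Since $u<1/\Delta$, the intervals $I'$ cover $\{\omega<u/5\}$.

The intervals $I$ are disjoint, because a common point of two of them would give

$$
1/\Delta\le|qp'-q'p|/\Delta\le(q+q')u\le2\alpha u^{5/2}<1/\Delta .
$$

None of them contains $W_b$, because $\omega_{p,q}\le u<\Omega^*(b)$ on $I$. So if $I'$ meets $W_b$, then $W_b$ contains a component of $I\setminus I'$, which has length $2|I'|$. The intervals $I'$ that meet $W_b$ therefore have total length at most $b$. □

From Lemma 4.1, (A1) and (2.1) we obtain, for every fixed $K$,

$$
|G|\ge h,\quad n^{-1/3}\le h\le n^{-c},\quad h^{-2}\le\Omega\le n,\quad h\Omega=r_n^{-2},\quad \lambda^K\Omega^{-1/2}=o(r_n). \tag{4.1}
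$$

In particular $\zeta=o(r_n)$, and $r_n\le h$.

**Lemma 4.2.**

*(i) With probability tending to one, the following event $\mathcal E$ occurs:*

$$|X_t-X_s|\le\lambda^{2/3}\max\{|t-s|,n^{-A-3}\}^{1/2}\qquad\text{for all }s,t\in[0,2].$$

*(ii) If $f$ is bounded, measurable and supported in $[x_0-2h,x_0+2h]$, then*

$$E\Big|\int_0^1f(X_t)\,dt-\mathcal L\int f\Big|\le C\sqrt h\int|f| .$$

*Proof.* (i) By (A2), $E\sup_{t\le2}(X_t-x_0)^2\le C$. We may therefore stop $X$ when $|X-x_0|$ reaches $\lambda^{1/12}$. Until then the coefficients are bounded by $C\lambda^{1/12}$. On a given interval of length $d\le3$, the stopped process moves more than $\lambda^{2/3}\sqrt d/4$ from its starting value with probability at most $2e^{-c\lambda^{7/6}}$. Take a union bound over the polynomially many intervals with endpoints in $n^{-A-3}\mathbb Z$. Any $s,t$ lie in such an interval of length at most $3\max\{|t-s|,n^{-A-3}\}$.

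(ii) Let $l^x$ be the local time of $X$ at $x$ up to time $1$. Near $x_0$, the function $\sigma$ is bounded above and below, and the occupation density is $l^x/\sigma^2(x)$. Tanaka's formula gives $El^x\le C$, so the expected time spent in $[x_0-2h,x_0+2h]$ is at most $Ch$. Subtracting Tanaka's formulas at $x$ and $x_0$ and using Itô's isometry gives $E|l^x-l^{x_0}|\le C\sqrt h$ on this interval. The same bound holds for $E|l^x/\sigma^2(x)-\mathcal L|$. Integrate it against $|f|$. □

The next lemma measures how closely the path approaches the lattice. Define

$$
\rho(t,y,x)=\min_{(u,z)\in\Lambda}\max\{|u-t|,\ |z-y-x(u-t)|^{2/3}\}. \tag{4.2}
$$

Let $\kappa=n^{-A-2}$, and let $\rho_t$ be the projection of $\rho(t,Y_t,X_t)$ onto $[\kappa,h^2]$.

**Lemma 4.3.** *Let $X$ be the stationary solution of $dX_t=(x_0-X_t)dt+dB_t$. Then (i) and (ii) hold with probability tending to one, and (iii) holds.*

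*(i) $\operatorname{dist}(Y_{t_i},\alpha\mathbb Z)\ge\rho_{t_i}^{3/2}$ for $1\le i\le n$.*

*(ii) If $0\le s\le1$ and $s\le t\le s+\rho_s/\lambda^2$, then $\rho_s/2\le\rho_t\le2\rho_s$ and $|X_t-X_s|\le h/8$.*

*(iii) $\int_0^11_W(X_t)\rho_t^{-1}dt=O_P(\lambda h\Omega)$.*

*Proof.* By reversibility, the law of $Y_t$ given $X_t$ is Gaussian with variance $\int_0^t(1-e^{-u})^2du\ge ct^3$ for $t\le1$. Its density modulo $\alpha$ is thus at most

$$1/\alpha+Ct^{-3/2}. \tag{4.3}$$

(i) Taking $u=t_i$ in (4.2) shows that the distance is at least $\rho(t_i,Y_{t_i},X_{t_i})^{3/2}$. By (4.3), it is below $\kappa^{3/2}$ for some $i\ge1$ with probability at most $Cn\kappa^{3/2}(n^A+n^{3/2})\to0$.

(ii) Work on $\mathcal E$ and put $r=\rho_s$. On $[s,t]$, the process $X$ stays within $\lambda^{-1/3}\sqrt r\le h/8$ of $X_s$. Hence the tangents to $Y$ at $s$ and $t$ differ by at most $5\lambda^{-1/3}r^{3/2}$ on $[s-3r,s+3r]$.

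For lattice points with $|u-s|\le3r$, the maximum in (4.2) therefore changes by $o(r)$ between the times $s$ and $t$. For the other lattice points it exceeds $2r$ at both times. It follows that $\min\{\rho_t,2r\}=r+o(r)$, uniformly in $s$ and $t$.

(iii) Fix $x\in W$ and choose $(p,q)\neq0$ with $\omega_{p,q}(x)\le\Omega$. Let $(t,y)$ be uniform on $[0,1]\times[0,\alpha]$. Then $\phi=qy/\alpha-pt/\Delta$ is uniform modulo one.

Suppose $\rho(t,y,x)\le r\le1/\Omega$, with the minimum attained at $(u,z)$. The integer $qz/\alpha-pu/\Delta$ differs from $\phi$ by

$$
\Big|\frac q\alpha\big(z-y-x(u-t)\big)+\Big(\frac{qx}\alpha-\frac p\Delta\Big)(u-t)\Big|\le(r\Omega)^{3/2}+r\Omega\le2r\Omega .
$$

So $P(\rho(t,y,x)\le r)\le4r\Omega$ for all $r>0$. After projection onto $[\kappa,h^2]$, the mean of the reciprocal is at most

$$h^{-2}+\int_\kappa^{h^2}4\Omega\,\frac{dr}r\le C\lambda\Omega .$$

For $t\ge\alpha^{2/3}$ the bound (4.3) is at most $C/\alpha$, and $X_t$ has a bounded density. The integral in (iii) over $[\alpha^{2/3},1]$ thus has mean at most $C\lambda h\Omega$. The remaining part vanishes with probability tending to one, because $X_0\ne x_0$ almost surely. □

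The next three lemmas concern the estimator.

**Lemma 4.4.** *On $\mathcal E$, every block in which $X$ visits $G$ is selected. For every selected block $j$ we have $|X_{jH}-\hat x_j|\le\zeta$, $|X_t-\hat x_j|\le2\zeta$ throughout the block, and $U_j=\check U_j$.*

*Proof.* On $\mathcal E$, the tangent to $Y$ at $u$ is within $\eta$ of $Y$ on $[u-\ell,u+\ell]$, so it fits there. Also, $|X_t-X_{jH}|\le\zeta$ on block $j$. This proves the first statement.

Next, $\omega(x)\ge8/\ell$ for all $x$ within $3\zeta$ of $G$. Otherwise Lemma 4.1(iii) would give the contradiction

$$\lambda^6/10=\Omega\ell/10\le8+C\zeta\ell^{-1/2}\le C\lambda^{11/2}.$$

Suppose that a line $f$ with such a slope fits on an interval $I\subset[0,1]$ of length $\ell/4$. Lemma 4.1(ii) with $s=\ell/8$ gives $(t_i,z)\in\Lambda$ with $t_i\in I$ and

$$f(t_i)-3\eta<z<f(t_i)-\eta\le Z_i+\alpha.$$

Since $z\in\alpha\mathbb Z$, this forces $z\le Z_i$. Arguing symmetrically above the line, we find $t_i,t_{i'}\in I$ with

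$$
Z_i\ge f(t_i)-3\eta,\qquad Z_{i'}+\alpha\le f(t_{i'})+3\eta . \tag{4.4}
$$

By continuity, $|Y-f|\le3\eta$ somewhere in $I$.

Apply this to the selecting line on the first and last quarters of $[jH-\ell,jH]$. By the mean value theorem, $|X_u-\hat x_j|\le12\eta/\ell$ for some $u\in[jH-\ell,jH]$. Hence $|X_{jH}-\hat x_j|\le13\lambda\sqrt\ell\le\zeta$. Throughout the block, $X$ is then within $2\zeta$ of $\hat x_j$ and within $3\zeta$ of $G$.

Finally, let $[u-\ell,u+\ell]$ lie in the block, and let $f$ be the tangent at $u$. The line $f+\eta$ lies above the data on this interval, so $\hat Y_u\le Y_u+\eta$. The first inequality of (4.4), used on each side of $u$, gives $\hat Y_u\ge Y_u-3\eta$. As $3\eta S^{-3/2}=3\lambda\epsilon^{3/2}$, the projection defining $\check y$ has no effect. □

**Lemma 4.5.** *Fix a block, $\theta,\theta'\in\mathcal I$ and an initial state $\xi_0$. Regard $\check U=\check U_j(\theta)$ as a functional of the path.*

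*(i) $|\check U|\le2\lambda^2$.*

*(ii) Let $y$ follow the Gaussian model with variance $\theta'$, let $\tilde y$ be another random path, and let $d\ge0$ be a constant. Suppose that on an event $F$ we have $|\tilde y-y|\le d$ on all the windows $[k-3\epsilon,k]$, $1\le k\le M+2$. Then*

$$E\big[\,|\check U(\tilde y)-\check U(y)|\,1_F\big]\le C\lambda d/\epsilon .$$

*(iii) $|E_{\theta'}\check U-(\theta'-\theta)|\le\frac12|\theta'-\theta|+C/n$.*

*Proof.* For two laws $P,P'$, the Cauchy–Schwarz inequality gives

$$
|E_P\Phi-E_{P'}\Phi|\le\big(\|\Phi\|_{L^2(P)}+\|\Phi\|_{L^2(P')}\big)\,\big\|\sqrt{dP}-\sqrt{dP'}\big\|_2 . \tag{4.5}
$$

In the Gaussian model, the state at time $k+\frac12$ given $\xi_k=\xi$ has a nondegenerate covariance that does not depend on $\xi$, and a mean that is linear in $\xi$. The Markov property and (4.5) yield the following *smoothing property*. If $\Phi$ depends only on the path after time $k+\frac12$ and $\sup_\xi E[\Phi^2\mid\xi_k=\xi]\le b^2$, then $E[\Phi\mid\xi_k=\xi]$ is bounded by $b$ and is $Cb$-Lipschitz in $\xi$.

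(i) The vector $\check\xi_k-\xi_k$ depends only on the path on $[k-3\epsilon,k]$. It is the sum of two terms. One is bounded by $C\lambda\epsilon^{1/2}$. The other is a linear functional of the path that vanishes on lines and has variance $O(\epsilon)$. Hence, from any state at time $k-1$,

$$
\|\check\xi_k-\xi_k\|_{L^2}\le C\lambda^{-3}. \tag{4.6}
$$

The map $v\mapsto\min\{v^2,\lambda^2\}$ is $2\lambda$-Lipschitz, so $\|\check R-R\|_{L^2}\le C\lambda^{-2}$ from any state at time $M$.

Let $\gamma_k=\|g_k\|_\infty+\operatorname{Lip}(g_k)$. Applying the smoothing property to (2.2) gives $\gamma_M\le C\lambda^{-2}$ and $\gamma_{k-1}\le C\lambda^{-3}\gamma_k$. Thus

$$
\sum_{k=1}^M\gamma_k\le C\lambda^{-2},\qquad\gamma_0\le1/n , \tag{4.7}
$$

and (i) follows.

(ii) Let $s$ be $k-\epsilon$ or $k-2\epsilon$. Rounding and the frontier fit are both monotone, so $\hat y(s)$ is a nondecreasing functional of the path on the $k$th window. The same is true of $T(y)=\check y(s)$, which is the median of three such functionals. Therefore, on $F$,

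$$|T(\tilde y)-T(y)|\le T(y+d)-T(y-d),$$

and the right side is nonnegative everywhere.

The paths $y\pm d$ follow the Gaussian model from the states $\xi_0\pm(d,0)$. The smoothing property, applied to the bounded functional $T(y)-y(s)$, gives $E[T(y+d)-T(y-d)]\le Cd$. Hence $E[|\check\xi_k(\tilde y)-\check\xi_k(y)|1_F]\le Cd/\epsilon$. Now use (4.7) and the Lipschitz constant of $\check R$.

(iii) Write $\check U=R-\theta+\Gamma$, where $\Gamma=\check R-R-\sum_{k=1}^Mg_k(\check\xi_k)$. By (2.2),

$$E_\theta\, g_k(\check\xi_k)=E_\theta\, g_k(\xi_k)-E_\theta\, g_{k-1}(\xi_{k-1}).$$

The sum telescopes, and $E_\theta\Gamma=g_0(\xi_0)=O(1/n)$. Also, $E_{\theta'}R=\theta'+O(1/n)$. It remains to compare $E_{\theta'}\Gamma$ with $E_\theta\Gamma$.

Let $I$ be a standard integrated Brownian motion. Let $I^1$ be its conditional mean given $(I,\dot I)$ at the endpoints of all the windows, and put $I^2=I-I^1$. The processes $I^1$ and $I^2$ are independent. Let $f$ be the line with initial state $\xi_0$, and set

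$$y^{a,b}=f+\sqrt a\,I^1+\sqrt b\,I^2 .$$

We pass from $y^{\theta,\theta}$ to $y^{\theta',\theta'}$ through $y^{\theta',\theta}$.

The first change rescales a Gaussian vector of dimension $4(M+2)$. The Hellinger distance between the two laws is therefore at most $C\sqrt\lambda\,|\theta'-\theta|$. The variance of a linear functional of $y^{a,b}$ is at most $\max\{a,b\}$ times its variance for $I$. So (4.6) holds under both laws, and $\|\Gamma\|_{L^2}\le C\lambda^{-2}$ under both. By (4.5), the mean of $\Gamma$ changes by at most $C\lambda^{-3/2}|\theta'-\theta|$.

The second change leaves every $\xi_k$, and hence $R$, unchanged. On each window, $I^2$ is $(3\epsilon)^{3/2}$ times a time-rescaled copy of one fixed continuous centered Gaussian process. Outside an event of probability at most $CMe^{-c\lambda^2}$, the two paths thus differ on the windows by at most $d=C\lambda\epsilon^{3/2}|\theta'-\theta|$. By (i) and (ii), the mean of $\Gamma$ changes by at most $C\lambda^{-2}|\theta'-\theta|+1/n$. □

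**Lemma 4.6.** *For $\theta\in\mathcal I$, on the event $|X_{jH}-x_0|\le2h$,*

$$
\big|E[\check U_j(\theta)\mid\mathcal F_{jH}]-(\sigma^2(X_{jH})-\theta)\big|\le\tfrac12|\sigma^2(X_{jH})-\theta|+r_n .
$$

*Proof.* Condition on $\mathcal F_{jH}$, and put $\bar X_t=X_{jH}+\sigma(X_{jH})(B_t-B_{jH})$. Stop when $|X_t-X_{jH}|$ reaches $\zeta$, and apply the exponential inequality to the martingale parts of $X$ and $X-\bar X$. Outside an event of probability at most $Ce^{-c\lambda^2}$, no stopping occurs in the block and $|X-\bar X|\le C\lambda^2H$ there.

The corresponding rescaled positions, started from the same state, then differ by at most $d=C\lambda^2H^2S^{-3/2}\le C\lambda^4\sqrt S$. The rescaled position belonging to $\bar X$ follows the Gaussian model with $\theta'=\sigma^2(X_{jH})\in\mathcal I$. By (4.1), $\lambda d/\epsilon+1/n=o(r_n)$. The claim follows from Lemma 4.5. □

**The proof of Theorem 2.2.** We steer one process so that it produces exactly the same rounded data as another. The tool is coupling by change of measure, which is used for kinetic equations in [10]. Here the time step of the steering follows the distance of the path from the lattice.

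*Two hypotheses.* Let $\delta=r_n\lambda^{-3}$. Take a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals one on $[-\frac14,\frac14]$. Put

$$\mu(x)=x_0-x,\qquad\sigma_0=1,\qquad\sigma_1(x)=1+\delta\varphi\big((x-x_0)/h\big).$$

Let $P_0,P_1$ be the corresponding stationary models. Their invariant densities are proportional to $\sigma_i^{-2}(x)\exp\int_{x_0}^x2\mu/\sigma_i^2$, so their ratio is $1+O(\delta)$ uniformly. Since $\delta=o(h^\beta)$, both models belong to $\Theta$. Moreover, $\sigma_1^2(x_0)-\sigma_0^2(x_0)>2\delta$.

*The coupling.* Let $(Y,X)$ have law $P_0$. Define stopping times by

$$\tau_0=0,\qquad s_k=\rho_{\tau_k}/\lambda^2,\qquad\tau_{k+1}=\tau_k+s_k .$$

Step $k$ is the interval $[\tau_k,\tau_{k+1}]$. At most $1+\lambda^2/\kappa$ steps start in $[0,1]$. Let $(Y',X')$ start from $(0,X_0)$ and solve

$$
dY'_t=X'_t\,dt,\qquad dX'_t=(\mu(X_t)+v_t)\,dt+\sigma_1(X'_t)\,dB_t .
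$$

Write $D=Y'-Y$ and $V=X'-X$. On step $k$ we take $v=f_k''$, where $f_k$ is the cubic polynomial with

$$(f_k,f_k')(\tau_k)=(D_{\tau_k},V_{\tau_k}),\qquad(f_k,f_k')(\tau_{k+1})=(0,0).$$

This polynomial is $\mathcal F_{\tau_k}$-measurable, so the equation can be solved step by step. On step $k$,

$$
V_t=f_k'(t)+N^k_t,\qquad D_t=f_k(t)+\int_{\tau_k}^tN^k_u\,du,\qquad N^k_t=\int_{\tau_k}^t(\sigma_1(X'_u)-1)\,dB_u .
$$

By the exponential inequality and a union bound, with probability tending to one we have $\sup|N^k|\le\delta\lambda\sqrt{s_k}$ on all these steps. We work on this event and on the events in Lemma 4.3(i) and (ii). Then

$$|V_{\tau_{k+1}}|\le\delta\lambda s_k^{1/2},\qquad|D_{\tau_{k+1}}|\le\delta\lambda s_k^{3/2},\qquad s_k\le2s_{k+1}.$$

The cubic satisfies $|f_k^{(i)}|\le C(|D_{\tau_k}|+s_k|V_{\tau_k}|)s_k^{-i}$ for $i=0,1,2$. Therefore, on step $k$,

$$
|D_t|\le C\delta\lambda s_k^{3/2},\qquad|V_t|\le C\delta\lambda s_k^{1/2}\le C\delta h,\qquad\int_{\tau_k}^{\tau_{k+1}}v_t^2\,dt\le C\delta^2\lambda^2 . \tag{4.8}
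$$

*The rounded data coincide.* By (4.8) and Lemma 4.3,

$$|D_{t_i}|<\rho_{t_i}^{3/2}\le\operatorname{dist}(Y_{t_i},\alpha\mathbb Z),\qquad1\le i\le n.$$

Also $D_0=0$. Thus $Y$ and $Y'$ give the same $Z_0,\dots,Z_n$.

*The cost of steering.* The control vanishes on step $0$. It vanishes on step $k+1$ unless $|X'-x_0|\le h/2$ at some time in step $k$. In that case, (4.8) and Lemma 4.3(ii) show that $X\in W$ throughout step $k$. Such a step contributes at least $1/(2\lambda^2)$ to $\int1_W(X_t)\rho_t^{-1}dt$. By Lemma 4.3(iii), the number of such steps completed by time $1$ is $O_P(\lambda^3h\Omega)$. Hence

$$
\int_0^1v_t^2\,dt=O_P(\delta^2\lambda^5h\Omega)=O_P(1/\lambda).
$$

*The law of $X'$.* We have

$$dX'_t=\mu(X'_t)\,dt+\sigma_1(X'_t)(dB_t+u_t\,dt),\qquad u=(V+v)/\sigma_1(X'),$$

and $\int_0^1u_t^2dt\to0$ in probability. Fix $b>0$, and switch $u$ off when $\int_0^tu^2$ reaches $b$. The solution of the modified equation equals $X'$ on $[0,1]$ with probability tending to one.

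By Girsanov's theorem, there is a measure at Kullback–Leibler divergence at most $b/2$ under which the modified driving process is a Brownian motion independent of $X_0$. Apply Pinsker's inequality, compare the two initial laws, and let $b\downarrow0$. The total variation distance between the law of $(Y',X')$ on $[0,1]$ and $P_1$ then tends to zero.

*Conclusion.* Let $\mathcal L'$ be the occupation density of $X'$ at $x_0$. The triangular probability density on $W$ is $h^{-2}$-Lipschitz. By (4.8), its time integrals along $X$ and $X'$ differ by at most $C\delta/h\to0$. Lemma 4.2(ii), applied under $P_0$ and $P_1$, now gives $\mathcal L'-\mathcal L\to0$ in probability.

On identical data, an estimator cannot be within $\delta$ of both $\sigma_0^2(x_0)$ and $\sigma_1^2(x_0)$. Uniformly in $\hat\theta$, it follows that

$$
\sum_{i=0}^1P_i\big(|\hat\theta-\sigma_i^2(x_0)|>\delta,\ \mathcal L\ge1/\lambda\big)\ge P\big(\min\{\mathcal L,\mathcal L'\}\ge1/\lambda\big)-o(1).
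$$

The lower limit of the right side is at least $P_0(\mathcal L>0)$. This is positive, because the mean of $\mathcal L$ under $P_0$ is the invariant density at $x_0$. □

**The proof of Theorem 2.3.** We work on $\mathcal E\cap\{\mathcal L\ge1/\lambda\}$ and discard events whose probability tends to zero uniformly over $\Theta$. Let $J$ be the number of selected blocks. Sums over $j$ run over these blocks unless stated otherwise.

*The design.* By Lemma 4.4, $|X-x_0|\le2h$ throughout every selected block. Lemma 4.2(ii) then gives $JH\le5h\mathcal L$. It also gives

$$
\int_0^11_G(X_t)\,\mathbf z(X_t)\mathbf z(X_t)^Tdt=\mathcal L\int_G\mathbf z(x)\mathbf z(x)^Tdx+O_P(h^{3/2}).
$$

By the Remez inequality, a polynomial of degree at most $m$ with a unit coefficient vector exceeds some $c>0$ in modulus on $[-1,1]$, except on a set of measure at most $1/2$. Since $|G|\ge h$, the matrix on the left has smallest eigenvalue at least $ch\mathcal L$.

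The blocks cover $[0,1]$ except for a set of length at most $2H$. Every covered time $t$ with $X_t\in G$ lies in a selected block $j$, and there $|X_t-\hat x_j|\le2\zeta$. Thus, for all unit vectors $e$,

$$
ch\mathcal L\le H\sum_j(e^T\mathbf z_j)^2+CJH\zeta/h+CH .
$$

The last two terms are $o(h\mathcal L)$. Using $JH\le5h\mathcal L$, $|\mathbf z_j|\le C$ and $H\le C\lambda^{15}/\Omega$, we obtain

$$
\frac1J\sum_j(e^T\mathbf z_j)^2\ge c,\qquad J\ge\frac{ch\mathcal L}H\ge c\lambda^{-16}r_n^{-2}. \tag{4.9}
$$

*The estimating function.* Round the coefficients of $z\mapsto Q(hz)$ to multiples of $1/n$. By (A3), this gives $a^*\in\mathcal A$ with

$$|a^{*T}\mathbf z(x)-\sigma^2(x)|\le Cr_n\qquad\text{for }|x-x_0|\le2h.$$

Let $\iota_j$ indicate that block $j$ is selected and $|X_{jH}-\hat x_j|\le\zeta$. It is $\mathcal F_{jH}$-measurable, and on $\mathcal E$ it equals the indicator of selection. When $\iota_j=1$, put $m_j(a)=E[\check U_j(a^T\mathbf z_j)\mid\mathcal F_{jH}]$. Lemma 4.6 and $\zeta=o(r_n)$ give

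$$
|m_j(a)-(a^*-a)^T\mathbf z_j|\le\tfrac12|(a^*-a)^T\mathbf z_j|+Cr_n . \tag{4.10}
$$

Taken over all blocks, the terms $\iota_j\big(\check U_j(a^T\mathbf z_j)-m_j(a)\big)\mathbf z_j$ are martingale differences with the predictable bounds $C\lambda^2\iota_j$. Apply Azuma's inequality, with a union bound over the $O(n^{m+1})$ elements of $\mathcal A$ and the at most $n$ positive values of $\sum\iota_j$. Together with Lemma 4.4, this yields

$$
\max_{a\in\mathcal A}\Big|\Psi_n(a)-\sum_jm_j(a)\mathbf z_j\Big|\le\lambda^3\sqrt J . \tag{4.11}
$$

*Conclusion.* By the definition of $\hat a$, we have $|\Psi_n(\hat a)|\le|\Psi_n(a^*)|$. So (4.10) at $a^*$ and (4.11) imply

$$
\Big|\frac1J\sum_jm_j(\hat a)\mathbf z_j\Big|\le Cr_n+2\lambda^3J^{-1/2}.
$$

Take the inner product with $a^*-\hat a$, and use (4.10) at $\hat a$ and then (4.9):

$$
c|a^*-\hat a|^2\le\frac1{2J}\sum_j\big((a^*-\hat a)^T\mathbf z_j\big)^2\le|a^*-\hat a|\,\big(Cr_n+2\lambda^3J^{-1/2}\big).
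$$

The bound on $J$ in (4.9) gives $|a^*-\hat a|\le C\lambda^{11}r_n$. The first coordinate of $a^*$ is within $Cr_n$ of $\sigma^2(x_0)$. Hence $|\hat\sigma^2(x_0)-\sigma^2(x_0)|\le\lambda^{12}r_n$ for large $n$. □

## References

[1] M. Bibinger, M. Jirak, M. Reiß, *Volatility estimation under one-sided errors with applications to limit order books*, Ann. Appl. Probab., **26** (2016), 2754–2790.

[2] Y. Bugeaud, *Approximation by algebraic numbers*, Cambridge University Press, Cambridge, (2004).

[3] J. W. S. Cassels, *An introduction to the geometry of numbers*, Springer, Berlin, (1959).

[4] F. Comte, V. Genon-Catalot, Y. Rozenholc, *Nonparametric adaptive estimation for integrated diffusions*, Stoch. Proc. Appl., **119** (2009), 811–834.

[5] S. Delattre, J. Jacod, *A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors*, Bernoulli, **3** (1997), 1–28.

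[6] S. Ditlevsen, M. Sørensen, *Inference for observations of integrated diffusion processes*, Scand. J. Statist., **31** (2004), 417–429.

[7] D. Florens-Zmirou, *On estimating the diffusion coefficient from discrete observations*, J. Appl. Probab., **30** (1993), 790–804.

[8] A. Gloter, *Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient*, ESAIM Probab. Statist., **4** (2000), 205–227.

[9] A. Gloter, E. Gobet, *LAMN property for hidden processes: The case of integrated diffusions*, Ann. Inst. H. Poincaré Probab. Statist., **44** (2008), 104–128.

[10] A. Guillin, F.-Y. Wang, *Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality*, J. Differential Equations, **253** (2012), 20–40.

[11] P. Hall, M. A. Martin, *On bootstrap resampling and iteration*, Biometrika, **75** (1988), 661–671.

[12] P. Hall, B. U. Park, S. E. Stern, *On polynomial estimators of frontiers and boundaries*, J. Multivariate Anal., **66** (1998), 71–98.

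[13] P. Hall, M. Raimondo, *On global performance of approximations to smooth curves using gridded data*, Ann. Statist., **26** (1998), 2206–2217.

[14] F. R. Hampel, *A general qualitative definition of robustness*, Ann. Math. Statist., **42** (1971), 1887–1896.

[15] S. Ji, L. Zhu, *Uniform convergence rate of the nonparametric estimator for integrated diffusion processes*, arXiv:2410.05822, (2024).

[16] I. M. Johnstone, M. Raimondo, *Periodic boxcar deconvolution and Diophantine approximation*, Ann. Statist., **32** (2004), 1781–1804.

[17] D. Y. Kleinbock, G. A. Margulis, *Flows on homogeneous spaces and Diophantine approximation on manifolds*, Ann. of Math., **148** (1998), 339–360.

[18] Y. Li, P. A. Mykland, *Are volatility estimators robust with respect to modeling assumptions?*, Bernoulli, **13** (2007), 601–622.

[19] A. Munk, J. Schmidt-Hieber, *Lower bounds for volatility estimation in microstructure noise models*, arXiv:1002.3045, (2010).

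[20] J. Nicolau, *Nonparametric estimation of second-order stochastic differential equations*, Economet. Theory, **23** (2007), 880–898.

[21] D. Revuz, M. Yor, *Continuous martingales and Brownian motion*, 3rd ed., Springer, Berlin, (1999).

[22] M. Rosenbaum, *Integrated volatility and round-off error*, Bernoulli, **15** (2009), 687–720.

[23] Y. Wang, M. Tang, *Nonparametric robust function estimation for integrated diffusion processes*, J. Nonlinear Sci. Appl., **9** (2016), 3048–3065.
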